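# Scenario Numbers and the Approximability of Adaptive Robust Optimization under Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling uncertain parameters across constraints can lower the cost of an adaptive robust solution, but the lower cost may be hard to compute. We ask, set by set, how well it can be approximated. We study two-stage linear problems with $m$ uncertain right hand sides and any number of certain constraints. An algorithm is *fast* if it takes $2^{m^{o(1)}}$ times polynomial time after arbitrary preprocessing of the uncertainty set. Assuming that 3SAT needs circuits of size $2^{n^{\Omega(1)}}$, we compare all fast algorithms with the finite scenario approach on $2^{m^{o(1)}}$ scenarios. Their approximation thresholds are equal whenever the down-hull of the set is defined by inequalities on $m^{o(1)}$ parameters each. For polynomially many budget constraints, factors of size $m^{o(1)}$ agree up to $O(\log^3 m)$. For a wider class, including all 0/1 polytopes and all convex sets with shrinkage factor $m^{-o(1)}$, one has an approximation scheme exactly when the other does. We also construct the scenarios, and show that beating the shrinkage bound is NP-hard on products of any fixed coupled block.

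## 1 Introduction

In adaptive robust optimization (ARO), some decisions wait until the uncertain parameters are observed. Under constraint-wise uncertainty, waiting is of no use and one static problem gives the optimum (Ben-Tal et al., 2004). Under coupled uncertainty, waiting can pay. For right hand side uncertainty, Bertsimas, Na, Stellato and Wang (2023) bound the ratio of the adaptive and static costs by
$$\rho_{\rm adapt}\le z_{\rm acp}/z_{\rm cp}\le 1,$$
where the shrinkage factor $\rho_{\rm adapt}$ depends only on the uncertainty set. Both ends are attained. They suggest examining the problem coefficients to see where a given instance falls.

This raises the question of how far an efficient examination can narrow the interval. The answer must depend on the set: a simplex has $\rho_{\rm adapt}=1/m$ and is nevertheless easy. In this work we show that, for broad classes of sets, the answer is governed by geometry alone. The shrinkage factor measures how well *one* scenario represents the set. Using more scenarios gives a hierarchy of such factors, and this hierarchy limits what any fast algorithm can guarantee.

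### 1.1 Supply chain example

Consider an even number $m$ of stores, arranged in pairs that share their customers. Suppose also that no two stores can peak together:
$$\overline U=\{u\in[0,1]^m \mid u_{2j-1}+u_{2j}\le 1\ \ \forall j,\quad u_i+u_{i'}\le 3/2\ \ \forall i\ne i'\}.$$
Here $\rho_{\rm adapt}=1/2$, so the static solution is within a factor 2 of the adaptive optimum.

A few more scenarios do better. Let $s^0=\frac12\mathbf 1$, and obtain $s^i$ from it by giving demand $2/3$ to store $i$ and $1/3$ to its partner. At most one demand exceeds $3/4$, so every $u\in\overline U$ satisfies $u\le\frac32 s^i$ for some $i\in\{0,\dots,m\}$. These $m+1$ scenarios give a factor $3/2$ for all problem data. We will see that a smaller constant needs exponentially many scenarios and that, under our complexity assumption, no fast algorithm of any kind attains it.

### 1.2 Related work

**Hardness of ARO.** The problem is NP-hard in general (Ben-Tal et al., 2004). Poss et al. (2026) classify its variants when the set is part of the input. Inapproximability is known for particular sets, such as a budget set (Feige et al., 2007) and, through norm maximization over polytopes, norm balls (Brieden, 2002). We know of no earlier result that determines approximability for each set in a general class.

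**Policies and scenarios.** Bertsimas and Goyal (2012) and Ben-Tal et al. (2020) analyze policies by dominating the set with a few points. Hadjiyiannis et al. (2011) use finitely many scenarios to bound the optimal value. For nonnegative recourse matrices, affine policies have polylogarithmic guarantees on budget sets (El Housni et al., 2021); our lower bounds concern recourse matrices of arbitrary sign. Leclère (2026) characterizes the sets on which affine policies are always exact. We consider approximation, and arbitrary algorithms.

**Origin of the techniques.** The recursion in Section 3 adapts the mistake trees of Littlestone (1988). Its output resembles hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). A discrete precursor is the theorem that graphs without large induced matchings have few maximal independent sets (Alekseev, 2007). Links between covering numbers and laws of large numbers are classical (Mendelson and Vershynin, 2003; Rakhlin et al., 2015), but usually lose constant factors in the scale, which we cannot afford. Section 4 uses the entropy argument of correlation rounding (Raghavendra and Tan, 2012). Section 5 combines the label cover theorem of Moshkovitz and Raz (2010) with leftover hashing (Impagliazzo et al., 1989).

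### 1.3 Our contributions

Let $N_\lambda$ be the least number of scenarios that represent the set within a factor $\lambda$. Section 2 defines this number and the classes of sets below.

1. We show that fast algorithms can be replaced by scenarios (Theorem 5.1). Under Assumption 5.1, a fast $\kappa$-approximation with $\kappa=m^{o(1)}$ forces $\ln N_\lambda\le m^\gamma$ for all fixed $\gamma\in(0,1)$ and $\epsilon>0$ and all large $m$, with $\lambda$ as follows.

   | Uncertainty sets | $\lambda$ |
   |---|---|
   | local | $(1+\epsilon)\kappa$ |
   | polynomially many budgets | $O(\kappa\log^3m)$ |
   | granular | $(1+\epsilon)\kappa^{J}$, with $J=1+O(\log(1/\gamma))$ |

   This gives the exact approximation threshold of every local family. It also decides which granular families have a fast approximation scheme.

2. For granular sets, we construct nearly minimal scenario sets from membership tests (Theorem 3.1). For budget sets and constant factors, the time is quasi-polynomial in $N_\lambda$ and the size of the set's description.

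3. For granular sets, we characterize $N_\lambda$ by the error made in sampling a price vector, losing only $1+O(\epsilon)$ in the factor (Theorem 4.1). Neither this result nor the previous one needs a complexity assumption.

4. On products of any fixed coupled block, we show that it is NP-hard to tell the two ends of the shrinkage bound apart, up to any fixed $\epsilon$ (Theorem 5.2).

### 1.4 Outline

Section 2 sets up the model. Section 3 constructs scenarios, and Section 4 describes the sets that need many of them. Section 5 turns this description into lower bounds. Section 6 concludes, and the appendices prove the auxiliary lemmas.

## 2 Adaptive robust modeling

### 2.1 The problem under coupled uncertainty

Let $\overline U\subset\mathbb R^m_+$ be compact and convex. For rational data and $m'\ge m$, consider
$$
\begin{array}{rll}
z_{\rm acp}=\ \text{minimize} & c^Tx+\max_{u\in\overline U}d^Ty(u)\\
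\text{subject to} & a_i^Tx+g_i^Ty(u)\ge u_i, & \forall u\in\overline U,\ i\le m,\\
& a_i^Tx+g_i^Ty(u)\ge 0, & \forall u\in\overline U,\ m<i\le m'.
\end{array}\tag{1}
$$
This is the right hand side model of Bertsimas et al. (2023), with certain rows such as flow conservation written separately. Requiring $y$ to be constant gives the static value $z_{\rm cp}$.

Let $P=\overline U^\downarrow$ be the down-hull, the set of nonnegative vectors below some point of $\overline U$. We choose units so that $\max_{u\in P}u_i=1$ for all $i$. Then $\rho_{\rm adapt}=\max\{\rho\mid\rho\mathbf 1\in P\}$.

For a *price* $\nu\ge0$, put $h(\nu)=\max_{u\in P}\nu^Tu$. This function is monotone and sublinear, and $\|\nu\|_\infty\le h(\nu)\le\|\nu\|_1$. If $w\ge0$, then
$$w\notin\lambda P\iff \nu^Tw>\lambda h(\nu)\ \text{ for some }\nu\ge0\text{ with }\operatorname{supp}\nu\subseteq\operatorname{supp}w.\tag{2}$$
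To see this, take the positive part of a separating vector and restrict it to $\operatorname{supp}w$.

### 2.2 Scenario numbers

**Definition 2.1.** A compact set $S\subseteq P$ *$\lambda$-spans* $P$ if $P\subseteq\lambda\operatorname{conv}(S)^\downarrow$. Equivalently, $h(\nu)\le\lambda\max_{s\in S}\nu^Ts$ for all $\nu\ge0$. The *scenario number* $N_\lambda$ is the least size of such a set.

In particular, $N_\lambda=1$ exactly when $\lambda\ge1/\rho_{\rm adapt}$. For finite $S$, let $z_S$ be the value of (1) with $\overline U$ replaced by $S$. It is a linear program with one recourse vector $y^s$ per scenario.

**Lemma 2.1.** If $S$ $\lambda$-spans $P$, then $z_S\le z_{\rm acp}\le\lambda z_S$.

*Proof.* Each scenario lies below a point of $\overline U$, which gives the first inequality. For the second, write $u\le\lambda\sum_s\omega_s(u)s$ with convex weights. Given a solution $(x,(y^s))$ of the scenario program, the pair $\lambda x$, $y(u)=\lambda\sum_s\omega_s(u)y^s$ is feasible for (1) at no more than $\lambda$ times its cost. ∎

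### 2.3 Classes of coupled sets

A *family* contains one set for each $m$ in an infinite set of dimensions. We write $f=m^{o(1)}$ if, for every $\gamma>0$, $f\le m^\gamma$ for all large $m$.

**Definition 2.2.** A set is *$k$-local* if $P$ consists of all $u\ge0$ such that $\nu^Tu\le h(\nu)$ for every price $\nu$ with at most $k$ nonzero entries. A family is *local* if its sets are $m^{o(1)}$-local.

**Definition 2.3.** Let $P_\eta=\{u\in P\mid u_i=0\text{ or }u_i\ge\eta\ \ \forall i\}$. A set is *$(\eta,\epsilon)$-granular* if $P_\eta$ $(1+\epsilon)$-spans $P$. A family is *granular* if, for each fixed $\epsilon\in(0,1]$, this holds with $1/\eta=m^{o(1)}$.

A *budget set* has the form $\{u\in[0,1]^m\mid Du\le\mathbf 1\}$ with $D\in\mathbb R_+^{L\times m}$. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** Products of convex blocks of dimension at most $k$ are $k$-local, and so are budget sets whose rows have at most $k$ nonzero entries. Any set defined by convex constraints on two parameters each is 2-local. Every $k$-local set has $\rho_{\rm adapt}\ge1/k$.

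**Lemma 2.3.** For $\epsilon\in(0,1]$, the following sets are $(\eta,\epsilon)$-granular:

1. every compact convex set, with $\eta=\epsilon\rho_{\rm adapt}/2$;
2. every budget set, with $\eta=\epsilon^2/(54\ln(4Lm/\epsilon))$;
3. every 0/1 polytope, with $\eta=1$.

Thus local families are granular, and so are budget families with polynomially many rows. The Euclidean unit ball is not.

## 3 Constructing scenarios

Fix $\eta,\epsilon\in(0,1]$. Let $\Theta$ consist of the levels $1,(1+\epsilon)^{-1},(1+\epsilon)^{-2},\dots$, down to the first one that is at most $\eta$.

A *peak* is a pair $\alpha=(i,\theta)\in[m]\times\Theta$, and $u$ *reaches* it if $u_i\ge\theta$. There are $M=m|\Theta|$ peaks. The price of a peak is $p_\alpha=e_i/\theta$, so that
$$h(p_\alpha)\le B:=2/\eta,\qquad p_\alpha^Tu\ge1\ \text{ if $u$ reaches }\alpha.$$
For a distribution $\pi$ on peaks, let $p_\pi=\mathbb E_{\alpha\sim\pi}\,p_\alpha$. For a set $F$ of peaks, let $w(F)$ be the smallest nonnegative vector that reaches all of them.

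### 3.1 A lower bound on scenario numbers

**Lemma 3.1.** Let $\nu_1,\dots,\nu_T$ be random prices with $h(\nu_t)\le B$ and $h(\mathbb E[\nu_t\mid\text{past}])\le\omega$, and let $\bar\nu$ be their average. For every finite nonempty $S\subseteq P$,
$$\mathbb E\max_{s\in S}\bar\nu^Ts\le\omega+B\sqrt{\ln|S|/(2T)}.$$
Consequently, $\mathbb E\,h(\bar\nu)\le\lambda\big(\omega+B\sqrt{\ln N_\lambda/(2T)}\big)$.

*Proof.* Given the past, $\nu_t^Ts$ lies in $[0,B]$ and has mean at most $\omega$. Hoeffding's lemma gives $\mathbb E\exp(r(\bar\nu^Ts-\omega))\le\exp(r^2B^2/(8T))$ for $r>0$. Sum over $S$, apply Jensen's inequality, and optimize $r$. ∎

**Example 3.1.** In the supply chain example, pick one store from each pair at random and give it a unit price. The lemma applies with $T=m/2$, $\omega=1/2$ and bound 1 in place of $B$. All chosen stores can have demand $3/4$ together, so $h(\bar\nu)\ge3/4$. Hence $\ln N_\lambda\ge(3/(4\lambda)-1/2)^2m$ for $\lambda<3/2$.

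### 3.2 The recursion

Fix $\lambda\ge1$ and define collections of sets of peaks by
$$\mathcal F_0=\{F\mid w(F)\in P\},\qquad A_t(F)=\{\alpha\mid F\cup\{\alpha\}\in\mathcal F_t\},$$
$$\mathcal F_{t+1}=\{F\mid w(A_t(F))\notin\lambda P\}.$$
Thus $F\in\mathcal F_{t+1}$ means that the peaks which can be added individually, leaving $t$ further rounds, conflict with each other by a factor greater than $\lambda$.

**Lemma 3.2.** Let $T\ge1$.

1. If $\emptyset\notin\mathcal F_T$ and the set is $(\eta,\epsilon)$-granular, then at most $(M+1)^{T-1}$ scenarios $(1+\epsilon)^2\lambda$-span $P$.
2. If $\emptyset\in\mathcal F_T$, there is a random sequence of peaks $\alpha_1,\dots,\alpha_T$ with two properties. Every realization is reached by a single point of $P$. Given the past, $\alpha_t$ has a law $\pi_t$ with $h(p_{\pi_t})\le1/\lambda$.

*Proof.* (1) For $F\notin\mathcal F_t$ we construct $\mathcal C(F,t)\subseteq\lambda P$ such that every $u\in P_\eta$ with $u\ge w(F)$ satisfies $u\le(1+\epsilon)w$ for some $w\in\mathcal C(F,t)$.

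For $t=0$ there is no such $u$, and we take the empty set. For $F\notin\mathcal F_{t+1}$, take
$$\mathcal C(F,t+1)=\{w(A_t(F))\}\ \cup\bigcup_{\alpha\notin A_t(F)}\mathcal C(F\cup\{\alpha\},t).$$
The first vector is in $\lambda P$ by the definition of $\mathcal F_{t+1}$. If $u$ reaches some $\alpha\notin A_t(F)$, induction covers it. Otherwise, round each nonzero $u_i$ down to a level. The resulting peaks all belong to $A_t(F)$, so $u\le(1+\epsilon)w(A_t(F))$.

By induction, $|\mathcal C(F,t)|\le(M+1)^{t-1}$. Granularity now shows that $\mathcal C(\emptyset,T)/\lambda$ is the required set.

(2) Suppose that $F=\{\alpha_1,\dots,\alpha_{t-1}\}\in\mathcal F_{T-t+1}$, and put $w=w(A_{T-t}(F))$. Then $w\notin\lambda P$. Take $\nu$ from (2), and let $\pi_t$ choose the peak $(i,w_i)$ with probability $\nu_iw_i/\nu^Tw$. Then $p_{\pi_t}=\nu/\nu^Tw$, so $h(p_{\pi_t})<1/\lambda$.

The chosen peak lies in $A_{T-t}(F)$, which maintains the induction. After $T$ steps the set of chosen peaks is in $\mathcal F_0$. ∎

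**Theorem 3.1.** Let $\eta,\epsilon$ and $\lambda\ge1$ be given rationals. Suppose the set is $(\eta,\epsilon)$-granular and $N_\lambda<\infty$, and put
$$E=8\lambda^2\ln(M+1)/(\eta\epsilon)^2.$$
One can find at most $N_\lambda^{E}$ scenarios that $(1+\epsilon)^3\lambda$-span $P$, using $(2MN_\lambda^E)^{O(1)}$ arithmetic operations and membership tests for $P$.

*Proof.* Run the recursion with factor $\lambda'=(1+\epsilon)\lambda$ for $T=1,2,\dots$ until $\emptyset\notin\mathcal F_T$. If $\emptyset\in\mathcal F_T$, the sequence of Lemma 3.2 has average price $\bar\nu$ with $h(\bar\nu)\ge1$. Lemma 3.1 then gives
$$\frac{\epsilon}{\lambda'}=\frac1\lambda-\frac1{\lambda'}\le B\sqrt{\frac{\ln N_\lambda}{2T}},\qquad\text{so}\qquad T\le\frac{8\lambda^2\ln N_\lambda}{(\eta\epsilon)^2}.$$
At termination, therefore, $(M+1)^{T-1}\le N_\lambda^E$, and Lemma 3.2(1) supplies the scenarios. The recursion visits only pairs $(F,t)$ with $|F|+t\le T$, and needs one membership test for each. ∎

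For an explicit polytope $\overline U$, a membership test is a linear program. For budget sets, $E$ is polynomial in $\lambda$, $1/\epsilon$ and $\log(Lm)$.

## 4 Sets that need many scenarios

Lemma 3.2 produces a hard sequence whose distributions depend on its history. A small linear program cannot store all these histories. We now replace them by a single distribution, while preserving the factor $\lambda$.

For independent peaks $\beta_1,\dots,\beta_R$ with law $\pi$, define
$$\phi_\pi(R)=\mathbb E\,h\Big(\frac1R\sum_{j=1}^Rp_{\beta_j}\Big).$$
If $\pi$ is supported on $n$ peaks, the empirical distribution has expected $\ell_1$ error at most $\sqrt{n/R}$. Hence
$$\phi_\pi(R)\le h(p_\pi)+B\sqrt{n/R}.\tag{3}$$

**Theorem 4.1.** Let the set be $(\eta,\epsilon)$-granular, let $\Lambda\ge1$, and let $R$ be a positive integer. Put $K=\lceil32B^2\ln(M+1)/\epsilon^2\rceil$. At least one of the following holds:

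1. $\ln N_{(1+\epsilon)^3\Lambda}\le\lceil\Lambda^2K^2R\rceil\ln(M+1)$;
2. some distribution $\pi$ on peaks satisfies $\phi_\pi(R)\ge\Lambda h(p_\pi)+\epsilon/4$.

Conversely, the second statement implies $\ln N_\Lambda\ge R\epsilon^2/(8\Lambda^2B^2)$.

*Proof.* The converse is Lemma 3.1 applied to independent peaks. For the rest, use Lemma 3.2 with $\lambda=(1+\epsilon)\Lambda$ and $T=\lceil\Lambda^2K^2R\rceil$. Its first case gives the first statement. So assume we have the sequence $\alpha_1,\dots,\alpha_T$, and let $\hat\pi$ be its empirical distribution.

Given $\hat\pi$, draw $\beta_1,\beta_2,\dots$ independently from it. Unconditionally this sequence is exchangeable. The entropies $H_l=H(\beta_{l+1}\mid\beta_1,\dots,\beta_l)$ are therefore nonincreasing, and they lie in $[0,\ln M]$. Some $l\in\{0,R,\dots,(K-1)R\}$ satisfies
$$H_l-H_{l+R}\le(\ln M)/K.$$
Put $\xi=(\beta_1,\dots,\beta_l)$. Let $\mathcal Q_\xi$ be the law of $(\beta_{l+1},\dots,\beta_{l+R})$ given $\xi$. All its marginals equal one distribution $\pi_\xi$. We bound the two sides of the desired inequality on average over $\xi$.

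*The sampled price is large.* By the chain rule,
$$\mathbb E\,D(\mathcal Q_\xi\,\|\,\pi_\xi^{\otimes R})=\sum_{j=0}^{R-1}(H_l-H_{l+j})\le\frac{R\ln M}{K}.$$
Let $f$ be the value of $h$ at the average price of $R$ peaks. Changing one peak changes $f$ by at most $B/R$. Under a product measure, the bounded differences inequality gives $\ln\mathbb E\,e^{r(f-\mathbb Ef)}\le r^2B^2/(8R)$. The variational formula for relative entropy (Boucheron et al., 2013) then yields
$$\mathbb E_{\mathcal Q_\xi}f-\phi_{\pi_\xi}(R)\le B\sqrt{D(\mathcal Q_\xi\,\|\,\pi_\xi^{\otimes R})/(2R)}.$$
Under $\mathcal Q_\xi$ one point of $P$ reaches all $R$ peaks, so $f\ge1$. By Jensen's inequality,
$$\mathbb E\,\phi_{\pi_\xi}(R)\ge1-B\sqrt{\ln M/(2K)}\ge1-\epsilon/8.$$

*The mean price is small.* Let $u_\xi\in P$ attain $h(p_{\pi_\xi})$. These points form a set $S$ of size at most $M^{KR}$. Since $p_{\pi_\xi}=\mathbb E[p_{\hat\pi}\mid\xi]$, Lemma 3.1 applied to $\alpha_1,\dots,\alpha_T$ gives
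$$\mathbb E\,h(p_{\pi_\xi})=\mathbb E\,p_{\hat\pi}^Tu_\xi\le\mathbb E\max_{s\in S}p_{\hat\pi}^Ts\le\frac1\lambda+B\sqrt{\frac{KR\ln M}{2T}}\le\frac1\lambda+\frac{\epsilon}{8\Lambda}.$$

Together, the two bounds give
$$\mathbb E\big[\phi_{\pi_\xi}(R)-\Lambda h(p_{\pi_\xi})\big]\ge1-\frac1{1+\epsilon}-\frac\epsilon4\ge\frac\epsilon4 .$$
Some value of $\xi$ attains this bound. ∎

For local sets, the distribution splits into small pieces at no cost.

**Lemma 4.1.** If the set is $k$-local, every $\pi$ is a finite mixture $\sum_j\omega_j\pi^j$ of distributions on at most $k|\Theta|$ peaks each, with $\sum_j\omega_jh(p_{\pi^j})\le h(p_\pi)$.

*Proof.* Let $\mathcal K$ be the convex hull of the prices with at most $k$ nonzero entries and $h\le1$. It is compact and down-closed. If a price $\nu$ lies outside $\mathcal K$, separation gives $u\ge0$ with $\nu^Tu>1\ge\max_{\nu'\in\mathcal K}\nu'^Tu$. Locality gives $u\in P$, so $h(\nu)>1$.

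Hence $p_\pi/h(p_\pi)\in\mathcal K$. We can therefore write $p_\pi=\sum_j\nu^j$, where each $\nu^j$ is a nonzero price with at most $k$ nonzero entries and $\sum_jh(\nu^j)\le h(p_\pi)$. Define $\omega_j$ and $\pi^j$ by
$$\omega_j\pi^j(i,\theta)=\pi(i,\theta)\,\nu^j_i/(p_\pi)_i,$$
with value 0 where $(p_\pi)_i=0$. Then $\pi=\sum_j\omega_j\pi^j$ and $\omega_jp_{\pi^j}=\nu^j$. ∎

## 5 Limits of approximation

**Definition 5.1.** A *fast $\kappa$-approximation* for a family takes the data of (1) and, whenever $0<z_{\rm acp}<\infty$, returns a number in $[z_{\rm acp},\kappa z_{\rm acp}]$. Its running time is $2^{m^{o(1)}}$ times a polynomial in the size of the data. It may read $2^{m^{o(1)}}$ bits of advice that depend arbitrarily on the uncertainty set.

Since $z_{\rm cp}$ is the value of a linear program, this is the same as approximating the ratio $z_{\rm acp}/z_{\rm cp}$. We use a weak non-uniform version of the exponential time hypothesis (Impagliazzo and Paturi, 2001), imposed at all large lengths.

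**Assumption 5.1.** There is $\sigma\in(0,1]$ such that, for all large $n$, deciding 3SAT on inputs of $n$ bits requires circuits of size at least $2^{n^\sigma}$.

### 5.1 From arrays of peaks to hard instances

Let $\Delta_q$ be the probability simplex in $\mathbb R^q$. The next lemma is proved in Appendix B.

**Lemma 5.1.** There is a constant $C\ge1$ with the following property. Take a 3SAT formula of $n$ bits, a power of two $q\ge2$, a rational $\delta\in(0,1]$ with $(q/\delta)^C\le n$, and $R\ge n^3$. In time polynomial in $R$ and $2^{(q/\delta)^C}$, one can construct a nonempty polytope
$$Z=\{\Psi v\mid v\ge0,\ Qv=f\}\subseteq\Delta_q^R,\qquad\Psi\ge0,$$
such that:

1. if the formula is satisfiable, then $Z$ contains a 0/1 point;
2. otherwise, every $z\in Z$ satisfies $\frac1R\sum_{g=1}^R\|z_g-\mathbf 1/q\|_1\le\delta$.

An *array* consists of peaks $\alpha_{g,j}$ with $g\in[R]$ and $j\in\mathbb Z_q$. It maps $z\in\Delta_q^R$ to the price
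$$\nu(z)=\frac1R\sum_{g,j}z_{g,j}\,p_{\alpha_{g,j}}.$$
Let $Y$ be the mean of $h(\nu(z))$ over the 0/1 points $z$ of $\Delta_q^R$. Let $X$ be its value at the center, where all $z_{g,j}=1/q$.

Write $\nu(\Psi v)=\Phi v$, where $\Phi\ge0$, and consider the following instance of (1):
$$
\begin{array}{ll}
\text{minimize}&\max_{u\in\overline U}f^Ty'(u)\\
\text{subject to}&y(u)\ge u,\quad Q^Ty'(u)-\Phi^Ty(u)\ge0,\qquad\forall u\in\overline U.
\end{array}\tag{4}
$$
By linear programming duality and $\Phi\ge0$, its recourse cost at $u$ is $\max_{z\in Z}\nu(z)^Tu$. Therefore
$$z_{\rm acp}=\max_{z\in Z}h(\nu(z))>0,\qquad z_{\rm cp}=\max_{z\in Z}\|\nu(z)\|_1.\tag{5}$$
For an unsatisfiable formula, sublinearity and monotonicity of $h$ give
$$z_{\rm acp}\le X+B\delta.\tag{6}$$

From now on, $b=\sigma/(20C)$, and levels are formed with a fixed rational $\epsilon$.

**Lemma 5.2.** Suppose Assumption 5.1 holds and a family has a fast $\kappa$-approximation. Let $\kappa$, $B$ and $1/\mu$ be $m^{o(1)}$, and fix $\gamma>0$. For all large $m$, there is no array with
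$$R\ge m^\gamma,\qquad q\in[2,R^{2b}]\text{ a power of two},\qquad Y-\kappa X\ge\mu.$$

*Proof.* Suppose such arrays exist for infinitely many $m$. Put $n=\lfloor R^{1/3}\rfloor$ and $\delta=1/\lceil4\kappa B/\mu\rceil$. For large $m$ we have $(q/\delta)^C\le R^{3bC}\le n^{\sigma/2}$, so Lemma 5.1 applies.

Shift each row of the array cyclically by an independent uniform amount, and form (4). Shifts do not change $X$. For an unsatisfiable formula, (6) shows that the algorithm returns at most $\kappa X+\mu/4$, whatever the shifts.

For a satisfiable formula, fix a 0/1 point of $Z$. After shifting, it selects an independent uniform entry from each row. The resulting value of $h$ lies in $[0,B]$ and has mean $Y$. With probability at least $\mu/(2B)$, it is at least $Y-\mu/2\ge\kappa X+\mu/2$. In that case the algorithm also returns at least $\kappa X+\mu/2$.

With $\lceil2Bn/\mu\rceil$ independent trials, the failure probability is at most $e^{-n}$. There are at most $2^n$ formulas, so one list of shifts works for all of them. Hard-wire this list, the array, the advice, and a rational threshold between $\kappa X+\mu/4$ and $\kappa X+\mu/2$.

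Since $m$ is polynomially bounded in $n$, this gives a circuit for 3SAT of size $2^{O(n^{\sigma/2})}$, for arbitrarily large $n$. This contradicts Assumption 5.1. ∎

### 5.2 Fast algorithms can be replaced by scenarios

**Theorem 5.1.** Suppose Assumption 5.1 holds and a family has a fast $\kappa$-approximation, where $1\le\kappa=m^{o(1)}$. Fix $\gamma\in(0,1)$ and $\epsilon>0$. Then $\ln N_\lambda\le m^\gamma$ for all large $m$ in each of the following cases.

1. The family is local, and $\lambda=(1+\epsilon)\kappa$.
2. The family is granular, and $\lambda=(1+\epsilon)\kappa^J$, where $J$ is the least integer with $\gamma(1+b)^J>1$.
3. The family consists of budget sets with $L=m^{O(1)}$, and $\lambda=C'\kappa\log^3m$, where $C'$ depends only on the exponent in the bound on $L$.

In particular, part 2 loses only the factor $1+\epsilon$ when $\gamma>1/(1+b)$.

*Proof of parts 1 and 2.* After decreasing $\epsilon$ to a small rational, it suffices to treat $\lambda=(1+\epsilon)^3\Lambda$. Here $\Lambda=\kappa$ in part 1 and $\Lambda=\kappa^J$ in part 2. Choose $\gamma'\in(0,\gamma)$, with $\gamma'(1+b)^J>1$ in part 2, and let $R_0=\lceil m^{\gamma'}\rceil$.

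The numbers $B,K,\Lambda,|\Theta|$ are all $m^{o(1)}$. The first alternative of Theorem 4.1 thus gives the claim for large $m$. It remains to exclude a distribution with
$$\phi_\pi(R_0)\ge\Lambda h(p_\pi)+\epsilon/4.\tag{7}$$

In part 1, let $q$ be the least power of two above $(8\kappa B/\epsilon)^2k|\Theta|$, so that $q=m^{o(1)}$. Decompose $\pi$ by Lemma 4.1. Independently for each of $R_0$ rows, draw an index $j$ with probability $\omega_j$ and fill the row with $q$ independent peaks from $\pi^j$.

Selecting one entry per row gives independent peaks with law $\pi$, so $\mathbb EY=\phi_\pi(R_0)$. Convexity of $h$ and (3) give
$$\mathbb EX\le\sum_j\omega_j\phi_{\pi^j}(q)\le h(p_\pi)+\epsilon/(8\kappa).$$
By (7), some array has $Y-\kappa X\ge\epsilon/8$. Lemma 5.2 excludes this for large $m$.

In part 2, define $R_{j+1}=R_jq_j$, where $q_j$ is the largest power of two not exceeding $R_j^{2b}$. For large $m$ we have $R_{j+1}\ge R_j^{1+b}$. Hence $R_J/M$ is at least a fixed positive power of $m$, and (3) gives $\Lambda\phi_\pi(R_J)\le\Lambda h(p_\pi)+\epsilon/8$. By (7),
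$$\sum_{j=0}^{J-1}\kappa^j\big(\phi_\pi(R_j)-\kappa\phi_\pi(R_{j+1})\big)=\phi_\pi(R_0)-\Lambda\phi_\pi(R_J)\ge\epsilon/8.$$
So some $j$ satisfies $\phi_\pi(R_j)-\kappa\phi_\pi(R_{j+1})\ge\epsilon/(8J\Lambda)$.

Fill an $R_j\times q_j$ array with independent peaks from $\pi$. Then $\mathbb EY=\phi_\pi(R_j)$ and $\mathbb EX=\phi_\pi(R_{j+1})$. Some array therefore has $Y-\kappa X\ge\epsilon/(8J\Lambda)$, which Lemma 5.2 again excludes. ∎

*Proof of part 3.* We use a greedy procedure in the style of Bertsimas and Goyal (2012). Take levels with $\epsilon=1$ and $1/\eta=O(\log m)$, as Lemma 2.3 permits. Let $q$ be the least power of two above $C''\kappa\log^2m$, for a large constant $C''$. Put $\tau=q\lceil\log_2m\rceil$ and $r=m^{\gamma/2}$.

Start with $I_0=[m]$. At step $t$, choose $u^t\in P$, supported on $I_t$, with $\|u^t\|_1=h_t:=h(\mathbf 1_{I_t})$. Obtain $I_{t+1}$ by removing all $i$ with $\sum_{s\le t}u^s_i\ge1$. The numbers $h_t$ are nonincreasing.

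Suppose first that $h_\tau<r$. Outside $I_\tau$, every point of $P$ is below $\tau$ times the scenario $\frac1\tau\sum_{t<\tau}u^t$. Inside $I_\tau$, a point of $P_\eta$ has at most $r/\eta$ nonzero entries. Rounding these down to levels gives at most $(M+1)^{r/\eta}$ scenarios, and they represent the coordinates in $I_\tau$ within a factor 4. Hence $\ln N_{\tau+4}\le m^\gamma$ for large $m$, and $\tau+4=O(\kappa\log^3m)$.

Suppose instead that $h_\tau\ge r$. Since $h_0\le m$, some $t\le\tau-q$ has $h_{t+q}\ge h_t/2$. Let $w$ be the average of $u^t,\dots,u^{t+q-1}$. Then $w\in P$ is supported on $I_t$ and $\|w\|_1\ge h_t/2$. Also $w\le(2/q)\mathbf 1$, because no coordinate ever accumulates more than 2.

Put $R=\lfloor\|w\|_1\rfloor\ge h_t/4$. Fill an $R\times q$ array with independent peaks $(i,1)$, drawing $i$ with probability $w_i/\|w\|_1$. Each index appears at most twice in expectation, so the largest multiplicity has mean $O(\log m)$. Thus
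$$\mathbb EX\le O(\log m)\,h_t/(Rq)=O(\log m)/q.$$

Selecting one entry per row gives a vector of counts $\chi$ with $\mathbb E\chi\le w$. The entries of $D$ are at most 1, since $e_i\in P$. Apply Chernoff's bound to the $L+m$ constraints of $P$. With probability at least $1/2$, we get $\chi\in\ell P$ for some $\ell=O(\log m)$. In that event $h(\chi/R)\ge\|\chi\|_2^2/(R\ell)\ge1/\ell$.

Hence $\mathbb EY\ge1/(2\ell)$. For $C''$ large enough, some array has $Y-\kappa X\ge1/(4\ell)$. Lemma 5.2 excludes this case for large $m$. ∎

**Corollary 5.1.1.** Suppose Assumption 5.1 holds.

1. For every local family, with infima over constants and $\inf\emptyset=\infty$,
$$\inf\{\kappa\ge1\mid\text{a fast $\kappa$-approximation exists}\}=\inf\{\lambda\ge1\mid\ln N_\lambda=m^{o(1)}\}.$$
2. A granular family has a fast $(1+\epsilon)$-approximation for every $\epsilon>0$ if and only if $\ln N_{1+\epsilon}=m^{o(1)}$ for every $\epsilon>0$.

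*Proof.* If $\ln N_\lambda=m^{o(1)}$, Theorem 3.1 gives $2^{m^{o(1)}}$ rational scenarios at any constant factor above $\lambda$. Lemma 2.1 turns them into a fast approximation.

The other direction of part 1 is Theorem 5.1(1). For part 2, fix $\epsilon$ and $\gamma$, which fixes $J$. Apply Theorem 5.1(2) with $\kappa$ so close to 1 that $(1+\epsilon/2)\kappa^J\le1+\epsilon$. ∎

For polytopes with polynomial-size rational descriptions and known $\eta$, these algorithms need no advice. They also return a feasible adaptive policy.

**Example 5.1.** The supply chain set is 2-local. By Section 1.1 and Example 3.1, its threshold under Assumption 5.1 is exactly $3/2$. This lies strictly between 1 and $1/\rho_{\rm adapt}=2$.

### 5.3 Optimality of the shrinkage bound for independent groups

When many independent groups share one coupling pattern, the array is explicit and no complexity assumption is needed to state the result.

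**Theorem 5.2.** Fix a compact convex set $U_0\subset\mathbb R^k_+$, normalized as in Section 2, with shrinkage factor $\rho<1$. Fix $0<\epsilon<1-\rho$. For problem (1) over $\overline U=U_0^R$, with $R$ part of the input, it is NP-hard to distinguish
$$z_{\rm acp}=z_{\rm cp}\qquad\text{from}\qquad z_{\rm acp}\le(\rho+\epsilon)z_{\rm cp}.$$

*Proof.* Let $h_0$ be the function $h$ of one block. By (2), $\rho=\min_{\nu\in\Delta_k}h_0(\nu)$. So there are a power of two $q\ge2$ and indices $i_j\in[k]$, $j\in\mathbb Z_q$, with $h_0(\frac1q\sum_je_{i_j})\le\rho+\epsilon/2$.

Let $\alpha_{g,j}$ be the peak of level 1 at coordinate $i_j$ of block $g$. Apply Lemma 5.1 with a constant $\delta\le\epsilon/2$ and $R=n^3$, padding the formula if necessary. Instance (4) has polynomial size.

Every $\nu(z)$ has $\ell_1$ norm 1, so $z_{\rm cp}=1$ by (5). The blocks are independent, so any choice of one peak per block is reached by a point of $P$. A satisfiable formula therefore gives $z_{\rm acp}=1$. For an unsatisfiable formula, (6) holds with 1 in place of $B$ and gives $z_{\rm acp}\le\rho+\epsilon$. ∎

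For instance, take independent pairs of stores coupled by $u_1+u_2\le3/2$, as in scenario (a) of Bertsimas et al. (2023). It is NP-hard to distinguish no saving from a saving arbitrarily close to the largest possible one, 25%.

## 6 Conclusions

Under Assumption 5.1, scenario numbers determine how much of the benefit of coupling fast algorithms can certify for all problem data. They give the exact threshold for local couplings. They give factors of size $m^{o(1)}$ up to $O(\log^3m)$ for polynomially many budgets, and they decide the existence of approximation schemes for granular sets. The shrinkage factor is the one-scenario case, and for products of a fixed block it is already optimal.

The results have limits. The lower bounds use recourse matrices of arbitrary sign, so special structures can be easier. In Theorem 5.1 the hard instances may have superpolynomially many certain rows, and the theorem does not separate polynomial time from time $2^{m^{o(1)}}$. We do not know whether the exponent $J$ can always be taken to be 1, or whether granularity can be dropped.

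## Appendix A. Proof of results in Section 2

*Proof of Lemma 2.2.* The claims for products and sparse budgets are immediate. If a price has at most $k$ nonzero entries, then $\nu^T\mathbf 1/k\le\|\nu\|_\infty\le h(\nu)$. So a $k$-local set has $\mathbf 1/k\in P$.

For pairwise constraints we use the majority argument of Baker and Pixley (1975). Take three points in the plane. Each closed quadrant at their coordinatewise median contains one of them, so the median lies in their convex hull. Hence $\overline U$ is closed under coordinatewise medians.

Suppose $w\ge0$ satisfies the inequalities of all prices with at most two nonzero entries. By (2), on any two coordinates it lies below a point of $\overline U$. We extend this to every index set $I$ by induction. For $|I|\ge3$, omit three different indices in turn and take the median of the three resulting points. In each coordinate of $I$, at least two of them dominate $w$, and so does the median. Thus $w\in P$. ∎

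*Proof of Lemma 2.3.* For part 1, $(u+\epsilon\rho_{\rm adapt}\mathbf 1)/(1+\epsilon)\in P_\eta$ for every $u\in P$. For part 3, every vertex lies in $P_1$.

For part 2 we use randomized rounding, as El Housni et al. (2021) do for near-integral solutions. Let $u$ attain $h(\nu)$. Independently round each entry $u_i<2\eta$ to $2\eta$ with probability $u_i/(2\eta)$, and to 0 otherwise. Call the result $\hat u$, so that $\mathbb E\hat u=u$.

The entries of $D$ are at most 1. By Bernstein's inequality, each row of $D\hat u$ exceeds $1+\epsilon/3$ with probability at most $\exp(-\epsilon^2/(54\eta))=\epsilon/(4Lm)$. So $\hat u/(1+\epsilon/3)\in P_\eta$, except with probability at most $\epsilon/(4m)$. Since $\nu^T\hat u\le\|\nu\|_1\le mh(\nu)$, we obtain
$$\max_{s\in P_\eta}\nu^Ts\ge\frac{1-\epsilon/4}{1+\epsilon/3}\,h(\nu)\ge\frac{h(\nu)}{1+\epsilon}.\qquad∎$$

## Appendix B. Proof of Lemma 5.1

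We use the main theorem of Moshkovitz and Raz (2010) in the following weakened form.

> There is a constant $C_0$ such that, for $n^{-1/C_0}\le\zeta\le1/2$, a 3SAT formula of $n$ bits can be transformed in time polynomial in $n$ and $2^{\zeta^{-C_0}}$ into a label cover instance. The instance has a bipartite graph with at most $n^2\zeta^{-C_0}$ edges, label sets with $\log_2|\Sigma_1|\le\zeta^{-C_0}$ and $|\Sigma_2|\le\zeta^{-C_0}$, and a map $\psi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labeling satisfies an edge if $\psi_e$ sends its left label to its right label. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\zeta$ of the edges.

Apply this with $\zeta=\delta^2/(4q)$. Let $v$ consist of one probability distribution on labels for each vertex. For each edge $e$, require that $\psi_e$ map the distribution at its left end to the distribution $v_e$ at its right end. These are linear equations $Qv=f$.

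Choose labels independently from a feasible $v$. Edge $e$ is then satisfied with probability $\|v_e\|_2^2$. For an unsatisfiable formula, it follows that $\mathbb E_e\|v_e\|_2^2\le\zeta$.

Let $\mathcal H$ be a pairwise independent family of maps $\Sigma_2\to\mathbb Z_q$ of size at most $4\max\{q,|\Sigma_2|\}^2$. Affine maps over a field of characteristic 2, truncated to $\log_2q$ bits, form such a family. Create one row for each pair $(e,\varphi)$ with $\varphi\in\mathcal H$, and let $z_{e,\varphi}$ be the image of $v_e$ under $\varphi$. This is a nonnegative linear function of $v$.

A satisfying labeling gives a 0/1 point. For any feasible $v$, pairwise independence gives
$$\mathbb E_\varphi\|z_{e,\varphi}-\mathbf 1/q\|_2^2=(1-1/q)\|v_e\|_2^2.$$
For an unsatisfiable formula, the Cauchy–Schwarz inequality therefore bounds the average of $\|z_{e,\varphi}-\mathbf 1/q\|_1$ by $\sqrt{q\zeta}=\delta/2$.

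For $C$ large enough, the number of rows is at most $n^2(q/\delta)^C\le R$. Repeat the rows cyclically until there are exactly $R$. This at most doubles the average error.

Finally, test whether the linear system is feasible. If it is not, the formula is unsatisfiable, and we let $Z$ be the single point with all entries $1/q$. ∎
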